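# Spreading Out Does Not Help: ASK-NN Detects Drifts under Arbitrary Query Dependence in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

ASK-NN compares a reference sample with a query sample by counting the $k$-nearest-neighbor edges that stay inside the reference. Its theory assumes independent query points, but whoever generates the query can arrange those points deliberately. We ask how much of a distribution drift such an arrangement can hide. In high Euclidean dimension it can hide almost none. For every $k$ and every dependence within the query, the statistic is asymptotically at least $1-O(d^{-1/2}\log^{3/2}(kd))$ times its i.i.d. limit. In contrast, Henze's symmetric test can be driven to zero power against nearly singular alternatives. The proof rests on two facts about arbitrary periodic point sets: the near neighbors of a random location almost never form an appreciably obtuse angle, and their distances therefore cannot repel one another. We also show that the bound is asymptotically attained only when these distances, measured by ball volume, become a Poisson process.

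## 1 Introduction

Generated text is increasingly audited by comparing its embeddings with those of trusted text. The two samples have different origins. The auditor draws the reference, while the query comes from the system being audited. That system may remove near-duplicates, penalize repetition, or select its outputs in order to pass the audit. All three can make query points repel one another.

Zakharov, Oblovatny and Zaytsev (2026) proposed ASK-NN for reference–query comparisons. It keeps the reference half of the coincidence count of Henze (1988) and rejects when this count is large. They prove consistency for two i.i.d. samples. In that setting the one-sided and symmetric statistics have affinely related limits, so the theory does not distinguish them.

Repulsion threatens both tests. Evenly spread query points are the nearest neighbors of more reference points than independent ones are. This lowers the count and can cancel the increase caused by a drift. We therefore ask:

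> If the limiting distribution of the query is fixed but its points may be arranged in any way, how far can ASK-NN be pushed below its i.i.d. value?

The answer separates the two statistics. ASK-NN sees the query only from random locations, and from such locations no high-dimensional Euclidean configuration looks repulsive.

The contributions are the following.

- **A geometric obstruction to repulsion.** For any periodic set, the points in a random ball of radius $r$ with moderate expected count have diameter at most about $\sqrt2\,r$ (Theorem 3.1). Consequently, walking away from one near point brings no other near point appreciably closer (Theorem 3.2).
- **The worst-case value for every $k$.** Independent points minimize the expected count up to a factor $1-O(d^{-1/2}\log^{3/2}(kd))$ (Theorem 3.3). Asymptotic equality for one $k$ forces the whole distance process to be Poisson (Theorem 3.4).
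- **Consistency under arbitrary query dependence.** ASK-NN detects every drift whose $L^1$ size exceeds a threshold of order $d^{-1/4}\log^{3/4}(kd)$ (Theorem 3.6). This fails for the symmetric statistic and for the maximum norm (Section 4).

## 2 Related works

**Graph-based and nearest-neighbor tests.** Schilling (1986) and Henze (1988) established the basic theory. Chen and Friedman (2017) showed the value of treating the two within-sample counts separately. Local power has been determined for fixed $k$ and $d$ (Bhattacharya, 2020), for growing $k$ (Kanekar, 2025), and for scale alternatives in growing dimension (Chen, 2026). These results assume independent observations. For $k=1$, ASK-NN is an affine function of the coverage score of Naeem et al. (2020), so our bound also limits how far that score can be inflated.

**Partial coverings.** For $k=1$, our question involves the fraction of space that equal balls leave uncovered. Erdős, Few and Rogers (1964) showed that balls of total density one cover at most about $0.92$ of a high-dimensional space, whereas independent centers cover $1-1/e$. Hoehner and Kur (2025) proved that $1-1/e$ is asymptotically optimal for antipodal families of $e^{o(\sqrt d)}$ spherical caps. Mulgund (2026) proved a sharp comparison between correlated and independent Gaussian maxima. These are the closest inequalities we know. They concern only the nearest point, and such bounds do not control $k\ge2$ (Remark 3.5).

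**Decorrelation and positivity.** Torquato and Stillinger (2006) proposed that unconstrained correlations in disordered packings vanish in high dimension. Södergren (2011) proved near-orthogonality of the shortest vectors of a random lattice. Our statements hold for every periodic configuration. Theorem 3.1 is analogous to the positivity principle for spin-glass overlaps (Talagrand, 2003), but needs no perturbation of the system. Comparing a count with a Poisson variable through a monotone size-bias coupling is a standard idea (Barbour, Holst and Janson, 1992). For the Campbell and Mecke formulas, see Last and Penrose (2017).

## 3 Methods

### 3.1 Hypothesis testing problem

The reference points $X_1,\dots,X_{n_1}$ are i.i.d. with density $f$ on $\mathbb R^d$, $d\ge2$. The query consists of distinct points $Y_1,\dots,Y_{n_2}$. We put $n=n_1+n_2$, fix $d$ and $k$, and let $n\to\infty$ with $n_1/n\to\tau\in(0,1)$.

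We say that the query **has limit $g$** if it is independent of the reference and its empirical measure converges weakly, in probability, to the law with density $g$. Nothing else is assumed. The query may be deterministic, and it may be designed with knowledge of $f$, $k$ and $n$. We study the power of the test when $g\ne f$.

Distances are Euclidean unless stated otherwise. The letter $C$ denotes absolute constants.

### 3.2 Nearest-neighbor based statistic

Let $T_n$ be the number of edges of the pooled directed $k$-NN graph with both ends in the reference. Ties are broken by index. The symmetric statistic $T_n^{\rm full}$ also counts the edges with both ends in the query.

Zakharov et al. show that $T_n$ has permutation mean $kn_1(n_1-1)/(n-1)\sim nk\tau^2$. For an i.i.d. query they prove that

$$
\frac{T_n}{nk}\to_P\tilde D(f,g,\tau)=\int\frac{\tau^2f^2}{\tau f+(1-\tau)g}\,dx .
$$

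On a small cube the reference is nearly a Poisson process, while the query is an arbitrary finite set. Repeating that set periodically leads to the following local model.

Let $\mathcal P$ be a nonempty finite union of cosets of a full-rank lattice, with repetitions allowed. Scale it so that a unit ball contains one point on average. For $x\in\mathbb R^d$ put

$$
N_x=\sum_{y\in\mathcal P}\delta_{|x-y|^d},\qquad N_x(t)=N_x([0,t]).
$$

Let $\xi$ be uniform on a fundamental domain and write $N=N_\xi$. Then $\mathbb EN(t)=t$.

Let $\zeta$ be a uniformly chosen coset representative, and let $\theta$ be an independent uniform unit vector. Set

$$
x_v=\zeta+v^{1/d}\theta,\qquad N_v^!=N_{x_v}-\delta_v .
$$

Unfolding the fundamental domain and using polar coordinates gives Campbell's formula

$$
\mathbb E\sum_{v\in N}H(v,\xi)=\int_0^\infty\mathbb E H(v,x_v)\,dv \tag{1}
$$

for every $H\ge0$ that is periodic in its second argument. Sums over points always count multiplicity. Thus $N_v^!$ describes the other points of $N$ given that there is a point at $v$.

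The reference is represented by an independent Poisson process $\Pi$ of rate $\kappa\ge0$ on $[0,\infty)$. Let $W_k$ be the $k$-th smallest point of $N+\Pi$. For a counting measure $\nu$, define

$$
F_v(\nu)=\mathbb P\big(\nu(v-)+\Pi(v-)<k\big).
$$

Then

$$
\mathbb EW_k=\int_0^\infty\mathbb EF_v(N)\,dv. \tag{2}
$$

By the Mecke formula, **the expected number of reference points among the first $k$ points is $\kappa\,\mathbb EW_k$**. If $N$ were Poisson, $\mathbb EW_k$ would equal $k/(1+\kappa)$. We let $\varepsilon_{k,d}$ be the smallest number in $[0,1]$ such that

$$
\mathbb EW_k\ge(1-\varepsilon_{k,d})\frac{k}{1+\kappa}\qquad\text{for all }\mathcal P\text{ and all }\kappa\ge0. \tag{3}
$$

### 3.3 Angles between near neighbors

Two independent uniform points of a high-dimensional ball of radius $r$ are at distance $\sqrt2\,r\,(1+O_P(d^{-1/2}))$. The first theorem says that no arrangement makes appreciably larger distances likely.

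**Theorem 3.1.** *Let $\mathcal P$ be periodic, and suppose that a ball of radius $r$ contains $v$ of its points on average. For $0<\sigma\le1$,*

$$
\mathbb P\Big(\operatorname{diam}\big(\mathcal P\cap B(\xi,r)\big)>\sqrt2\,(1+\sigma)\,r\Big)\le 304\,v\,\sigma^{-2}e^{-\sigma^2d/40}.
$$

*Proof.* Rescale so that $r=1$. The probability is at most $v$, so we may assume $\sigma d\ge8$. In particular $d\ge8$. Put

$$
p=(1+\sigma/4)d,\qquad R=1+\sigma/2,\qquad r_y=|x-y|,\qquad \rho=\min_y r_y .
$$

Define the periodic function

$$
\Phi(x)=\sum_{\{y,y'\}:\ |y-y'|>\sqrt2(1+\sigma)}(r_yr_{y'})^{-p}.
$$

Since $p>d$, this series and its derivatives converge locally uniformly off $\mathcal P$. The event in the theorem implies $\Phi(\xi)\ge1$.

*Step 1: nearby terms are superharmonic.* Consider one term $\phi=(r_yr_{y'})^{-p}$. We have $\Delta r_y^{-p}=p(p+2-d)r_y^{-p-2}$ and $2\langle x-y,x-y'\rangle=r_y^2+r_{y'}^2-|y-y'|^2$. Hence

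$$
\Delta\phi=\frac{p\,\phi}{r_y^2r_{y'}^2}\Big[(2p+2-d)(r_y^2+r_{y'}^2)-p|y-y'|^2\Big].
$$

The assumption $\sigma d\ge8$ gives $2p+2-d\le Rp$.

Call a pair *near* at $x$ if $r_y,r_{y'}\le R$, and *far* otherwise. For a near pair the bracket is at most $2p\,(R^3-(1+\sigma)^2)\le-p\sigma$. Since $R^4<6$, this gives $\Delta\phi\le-\sigma p^2\phi/6$. For any pair, dropping the negative term gives $\Delta\phi\le3p^2\rho^{-2}\phi$. Splitting $\Phi$ accordingly,

$$
\Delta\Phi\le-\frac{\sigma p^2}{6}\,\Phi_{\rm near}+\frac{3p^2}{\rho^2}\,\Phi_{\rm far}. \tag{4}
$$

*Step 2: integration over the torus.* Apply the divergence theorem to $\nabla\log(1+\Phi)$ on the torus, with small balls around the points of $\mathcal P$ removed. Since $|\nabla\log(1+\Phi)|\le2p/\rho$, the boundary terms vanish as the balls shrink. Moreover,

$$
\Delta\log(1+\Phi)\le\frac{\Delta\Phi}{1+\Phi},
$$

and the right side is bounded in absolute value by the integrable function $Cp^2\rho^{-2}$. Therefore $\mathbb E[\Delta\Phi/(1+\Phi)]\ge0$, where all functions are evaluated at $\xi$. By (4),

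$$
\mathbb E\frac{\Phi_{\rm near}}{1+\Phi}\le\frac{18}{\sigma}\,\mathbb E\frac{\rho^{-2}\Phi_{\rm far}}{1+\Phi}.
$$

It follows that

$$
\mathbb P(\Phi\ge1)\le2\,\mathbb E\frac{\Phi}{1+\Phi}\le\frac{38}{\sigma}\,\mathbb E\big[\max(1,\rho^{-2})\min(1,\Phi_{\rm far})\big]. \tag{5}
$$

*Step 3: far terms are small.* Let $b=R^{-1/2}$. The contribution of $\{\rho<b\}$ to the last expectation is at most

$$
\mathbb E\sum_{r_y<b}r_y^{-2}=\frac{vd}{d-2}\,b^{d-2}\le2vR^{-d/2}.
$$

For $a>0$ let $S_a=\sum_{r_y\ge a}r_y^{-p}$, so that $\mathbb ES_a=(4v/\sigma)\,a^{-\sigma d/4}$. On $\{\rho\ge b\}$ we have $\Phi_{\rm far}\le S_bS_R$ and $\rho^{-2}\le3/2$. By $\min(1,t)\le\sqrt t$ and Cauchy–Schwarz, this event contributes at most

$$
\tfrac32\sqrt{\mathbb ES_b\,\mathbb ES_R}=\frac{6v}{\sigma}R^{-\sigma d/16}.
$$

Since $\log R\ge2\sigma/5$, the two contributions sum to at most $8v\sigma^{-1}e^{-\sigma^2d/40}$. Substituting in (5) completes the proof. ∎

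### 3.4 Distribution of the neighbor distances

We return to the normalization of Section 3.2. Part (a) below says that moving away from one near point brings no other near point appreciably closer. Part (b) says that conditioning on a near point does not deplete the other points, once the ambient density $\Lambda$ is accounted for.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Let $U\ge d$, and suppose that*

$$
\eta:=C_1d^{-1/2}\log^{3/2}U\le1.
$$

*Put $V=dU$, $\Lambda(x)=N_x(V)/V$ and $\Lambda=\Lambda(\xi)$. Then there is a periodic set $\mathcal G$ with $\mathbb P(\xi\notin\mathcal G)\le C/V$ for which the following hold.*

*(a) If $x_v\in\mathcal G$ and $v\le u\le V$, then $N_u^!(e^{-\eta}t)\le N_v^!(t)$ for all $t\le V$.*

*(b) Let $F(\nu)\ge0$ be a nonincreasing functional of the counting function $(\nu(t))_{t\le U}$. Let $h\ge0$ be nonincreasing, with $s\,h(s)$ nondecreasing. Write $\tilde N(t)=N(e^{-\eta}t)$. Then for every $v\le U$,*

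$$
\mathbb E\big[\mathbf 1_{\mathcal G}(x_v)\,h(\Lambda(x_v))\,F(N_v^!)\big]\le e^{2\eta}\,\mathbb E\big[\Lambda\,h(\Lambda)\,F(\tilde N)\big]. \tag{6}
$$

*Proof.* The constants $C$ in this proof do not depend on $C_1$. Put $\ell=\log V\le2\log U$, $a=V^{1/d}$ and $\sigma=20\sqrt{\ell/d}$. For large $C_1$, the condition $\eta\le1$ ensures that

$$
a-1\le2\ell/d\le\sigma\le1 .
$$

Let $\mathcal G$ consist of those $x$ for which

$$
\operatorname{dist}(x,\mathcal P)\ge1/a\qquad\text{and}\qquad\operatorname{diam}\big(\mathcal P\cap B(x,a^3)\big)\le\sqrt2\,(1+\sigma)\,a^3 .
$$

The first condition fails with probability at most $1/V$. By Theorem 3.1, the second fails with probability at most $304\,V^3\cdot d\cdot V^{-10}\le C/V$.

(a) Write $x=x_v$. Since $x\in\mathcal G$, we have $v\ge1/V$. Hence

$$
x_u=x+s(x-\zeta),\qquad 0\le s\le a^2-1\le C\ell/d,\qquad |x_u-x|\le a-1/a .
$$

Let $y\in\mathcal P$ satisfy $|x_u-y|\le a$. Then $|x-y|\le2a-1/a\le a^3$, so both $y$ and $\zeta$ lie in $B(x,a^3)$. The law of cosines gives

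$$
\langle x-\zeta,\,x-y\rangle\ge a^{-2}-(1+\sigma)^2a^6\ge-C\sigma .
$$

Therefore

$$
|x_u-y|^2\ge|x-y|^2-C\sigma\ell/d\ge e^{-2\eta/d}|x-y|^2 .
$$

The last inequality holds for large $C_1$, because $|x-y|\ge1/2$ and $\sigma\ell\le Cd^{-1/2}\log^{3/2}U$. Thus every point counted by $N_u^!(e^{-\eta}t)$ is also counted by $N_v^!(t)$.

(b) Put $V'=e^{-\eta}V$ and take $u\in(U,V']$. When $x_v\in\mathcal G$, part (a) gives

$$
N_{x_u}(V')\le N_{x_v}(V),\qquad N_{x_u}(e^{-\eta}t)\le N_v^!(t)\quad(t\le U).
$$

In the first inequality $\zeta$ is counted on both sides, and in the second it is counted on neither. The left side of (6) is therefore at most

$$
\mathbb E\big[h(N_{x_u}(V')/V)\,F(N_{x_u}(e^{-\eta}\,\cdot\,))\big].
$$

Averaging over $u\in(U,V']$ and applying (1), we obtain the bound

$$
\frac1{V'-U}\,\mathbb E\big[N(V')\,h(N(V')/V)\,F(\tilde N)\big]\le\frac{V}{V'-U}\,\mathbb E\big[\Lambda h(\Lambda)F(\tilde N)\big].
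$$

Finally, $V/(V'-U)=(e^{-\eta}-1/d)^{-1}\le e^{2\eta}$, since $5/d\le\eta\le1$ for large $C_1$. ∎

### 3.5 Worst-case value

**Theorem 3.3.** *For all $k\ge1$ and $d\ge2$,*

$$
\varepsilon_{k,d}\le C\,d^{-1/2}\log^{3/2}(kd).
$$

With $\kappa=0$ this is a purely geometric statement. The mean volume of the ball reaching from a random location to its $k$-th nearest point is asymptotically minimized by independent points.

*Proof.* Adding Poisson points can only decrease $W_k$, so the case $\kappa=0$ follows by letting $\kappa\downarrow0$. Let $\kappa>0$, and take

$$
U=kd,\qquad h(s)=\frac1{\kappa+s}
$$

in Theorem 3.2. We may assume $\eta\le1$ and $\mathbb EW_k\le2k$, since otherwise there is nothing to prove. By Markov's inequality, the event $A=\{\xi\in\mathcal G,\ W_k\le U\}$ has probability at least $1-C/d$.

On $A$, at least $k$ points of $N+\Pi$ lie in $[0,U]$ and have fewer than $k$ points strictly before them. Weight each such point by $h(\Lambda)$. The Mecke formula for $\Pi$ and formula (1) for $N$ give

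$$
k\,\mathbb E[h(\Lambda)\mathbf 1_A]\le\int_0^U\Big(\kappa\,\mathbb E[h(\Lambda)F_v(N)]+\mathbb E\big[\mathbf 1_{\mathcal G}(x_v)h(\Lambda(x_v))F_v(N_v^!)\big]\Big)dv .
$$

Apply (6) to the second term. We have $F_v(N)\le F_v(\tilde N)\le F_{e^{-\eta}v}(N)$ and $(\kappa+\Lambda)h(\Lambda)=1$. Using (2),

$$
k\,\mathbb E[h(\Lambda)\mathbf 1_A]\le e^{2\eta}\int_0^\infty\mathbb EF_{e^{-\eta}v}(N)\,dv=e^{3\eta}\,\mathbb EW_k . \tag{7}
$$

Since $\mathbb E\Lambda=1$, Cauchy–Schwarz gives $\mathbb P(A)^2\le(1+\kappa)\,\mathbb E[h(\Lambda)\mathbf 1_A]$. Hence

$$
\mathbb EW_k\ge e^{-3\eta}\,\mathbb P(A)^2\,\frac{k}{1+\kappa}\ge(1-C\eta)\frac{k}{1+\kappa}.\qquad∎
$$

The next result identifies the asymptotically extremal arrangements. A single expectation determines the joint limit law of all the neighbor distances.

**Theorem 3.4.** *Fix $k\ge1$ and $\kappa>0$, and consider periodic sets in dimensions $d\to\infty$. Then $\mathbb EW_k\to k/(1+\kappa)$ if and only if $N$ converges in law, in the vague topology, to the unit-rate Poisson process.*

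*Proof.* The variable $W_k$ is bounded by the $k$-th point of $\Pi$. So convergence of $N$ in law implies convergence of $\mathbb EW_k$, which proves the "if" part. Now assume $\mathbb EW_k\to k/(1+\kappa)$, and keep the notation of the previous proof.

*Step 1: the ambient density is constant.* Since $h\le1/\kappa$ and $\mathbb P(A)\to1$, inequality (7) gives $\limsup\mathbb Eh(\Lambda)\le h(1)$. On the other hand,

$$
\mathbb Eh(\Lambda)-h(1)=\mathbb E\frac{(\Lambda-1)^2}{(1+\kappa)^2(\kappa+\Lambda)} .
$$

By Cauchy–Schwarz, $\mathbb E|\Lambda-1|\to0$.

*Step 2: passage to the limit.* The laws of $N$ are tight because $\mathbb EN(t)=t$. Let $N_\infty$ be a subsequential limit. Its mean measure is at most Lebesgue measure. So it has no fixed atoms, and there is a sub-probability kernel $Q_v$ such that

$$
\mathbb E\sum_{v\in N_\infty}H(v,N_\infty-\delta_v)=\int_0^\infty Q_v\big(H(v,\cdot)\big)\,dv\qquad(H\ge0).
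$$

Let $F$ be a nonincreasing $[0,1]$-valued function of finitely many counts $\nu(t_1),\dots,\nu(t_m)$. Take $h=1$ in (6) and integrate against a nonnegative continuous compactly supported function of $v$. Formula (1), Step 1 and Fatou's lemma give

$$
Q_v(F)\le\mathbb EF(N_\infty)\qquad\text{for a.e. }v. \tag{8}
$$

Apply this to $F=\mathbf 1\{\nu(t)\le j\}$ for rational $t$, and let $t\uparrow v$. For almost every $v$ and all $j\ge0$,

$$
Q_v\{\nu(v-)\le j\}\le\mathbb P\big(N_\infty(v-)\le j\big). \tag{9}
$$

*Step 3: the first point is exponential.* Let $K\ge k$ be the number of points of $N_\infty+\Pi$ that have fewer than $k$ points strictly before them. The functional $F_v$ is a linear combination, with positive coefficients, of the indicators in (9) for $0\le j<k$. Hence

$$
k\le\mathbb EK=\int_0^\infty\big(\kappa\,\mathbb EF_v(N_\infty)+Q_v(F_v)\big)\,dv\le(1+\kappa)\lim\mathbb EW_k=k .
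$$

Thus $K=k$ almost surely, and (9) is an equality for $j=0$ and almost every $v$.

The first atom of $N_\infty$, when it exists, must be simple. Otherwise, with positive probability a multiple first atom would be preceded by exactly $k-1$ points of $\Pi$, giving $K>k$. Therefore $q(t)=\mathbb P(N_\infty(t)=0)$ satisfies

$$
1-q(t)=\int_0^tQ_v\{\nu(v-)=0\}\,dv=\int_0^tq(v)\,dv,
$$

and so $q(t)=e^{-t}$.

*Step 4: the whole process is Poisson.* Let $\varphi=\sum_{j=1}^mc_j\mathbf 1_{[0,t_j]}$ with $c_j>0$, and put $t=\max_jt_j$. Define $L(s)=\mathbb E\exp(-s\int\varphi\,dN_\infty)$. By (8),

$$
-L'(s)\le L(s)\int\varphi\,e^{-s\varphi}\,dv .
$$

So $L(s)\exp\int(1-e^{-s\varphi})\,dv$ is nondecreasing in $s$. It equals $1$ at $s=0$ and tends to $q(t)e^t=1$ as $s\to\infty$. It is therefore constant. The joint Laplace transforms of the counts of $N_\infty$ are thus those of the unit-rate Poisson process. ∎

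**Remark 3.5.** Bounds on the probability of an empty ball cannot give Theorem 3.3 for $k\ge2$. To see this, toss a fair coin to choose between a Poisson process of rate $1/2$ and a uniformly shifted grid of spacing $2$, and then double every point. The resulting process on $[0,\infty)$ has unit intensity, and

$$
\mathbb P(N(v)=0)=\tfrac12e^{-v/2}+\tfrac12(1-v/2)_+\ge e^{-v}\qquad\text{for all }v .
$$

Yet its second point has mean $3/2<2$.

Nor can the integrand in (2) be compared pointwise with its Poisson value. For doubled independent points, $\mathbb P(N(v)<2)=e^{-v/2}$, which is below $(1+v)e^{-v}$ for small $v$.

### 3.6 Consistency

We use the standard degree bound. Cover $\mathbb R^d$ by $\gamma_d$ cones of angular diameter less than $\pi/3$. In each such cone with apex $z$, at most $k$ sample points have $z$ among their $k$ nearest neighbors. So all in-degrees are at most $k\gamma_d$.

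Inserting or deleting one point therefore changes $T_n$ and $T_n^{\rm full}$ by at most $k+k\gamma_d$. By the Efron–Stein inequality, both statistics have variance $O(n)$ given the query. Their permutation variances are also $O(n)$, by Proposition 3.1 of Zakharov et al. and Proposition 2.1 of Henze (1988).

**Theorem 3.6.** *For all densities $f,g$ and every query with limit $g$,*

$$
\frac{T_n}{nk}\ge(1-\varepsilon_{k,d})\,\tilde D(f,g,\tau)-o_P(1). \tag{10}
$$

*At any fixed level, with either normal or permutation calibration, the power of ASK-NN tends to one whenever*

$$
(1-\varepsilon_{k,d})\big(1+(1-\tau)^2\|f-g\|_1^2\big)>1. \tag{11}
$$

*Proof.* By passing to almost surely convergent subsequences and conditioning, we may take the query to be deterministic. In view of the variance bound, it suffices to bound $\mathbb ET_n$ from below.

Add to the query a homogeneous Poisson process of intensity $n_1a$. Let $J_n(x,a)$ be the expected number of Poisson points among the $k$ points nearest to $x$.

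At a Lebesgue point $x$ of $f$ with $f(x)>0$, the rescaled reference $\{n_1^{1/d}(X_i-x)\}$ converges to a Poisson process of intensity $f(x)$, in total variation on bounded sets. Only the $k$ reference points nearest to $x$ affect the count. Dominated convergence gives

$$
\mathbb ET_n/n_1=\int f(x)\,J_n(x,f(x))\,dx+o(1).
$$

Thinning from intensity $n_1a$ to $n_1a'$ keeps the $k$ nearest Poisson points with probability $(a'/a)^k$. Hence $a\mapsto aJ_n(x,a)$ is $2k^2$-Lipschitz.

Partition $\mathbb R^d$ into cubes of side $s$, and let $f_s,g_s$ be the cube averages of $f,g$. Replacing $f$ by $f_s$ changes the last integral by at most $2k^2\|f-f_s\|_1$.

Fix a cube $Q$ on which $f_s>0$, and extend the query points in $Q$ periodically. For $x$ in the interior of $Q$, the $k$ nearest Poisson points are closer than $\partial Q$ with probability tending to one. The average of $J_n(x,f_s)$ over $Q$ is therefore $\kappa_n\mathbb EW_k+o(1)$, where

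$$
\kappa_n=\frac{n_1f_s|Q|}{\#\{j:Y_j\in Q\}} .
$$

If $Q$ contains no query point, the average is $k+o(1)$. In both cases, (3) and weak convergence show that its lower limit is at least

$$
(1-\varepsilon_{k,d})\,k\,\frac{\tau f_s}{\tau f_s+(1-\tau)g_s}.
$$

Summing over the cubes with Fatou's lemma,

$$
\liminf\frac{\mathbb ET_n}{nk}\ge(1-\varepsilon_{k,d})\,\tilde D(f_s,g_s,\tau)-2k\|f-f_s\|_1 .
$$

The map $(a,b)\mapsto a^2/(a+b)$ is Lipschitz on the positive quadrant, so $\tilde D$ is continuous in $L^1$. Letting $s\to0$ proves (10).

For the second claim, put $w=\tau f+(1-\tau)g$. By Cauchy–Schwarz,

$$
\tilde D=\tau^2\Big(1+\int\frac{(f-w)^2}{w}\Big)\ge\tau^2\big(1+(1-\tau)^2\|f-g\|_1^2\big).
$$

Both critical values equal $nk\tau^2+o(n)$; for the permutation test this follows from Chebyshev's inequality. Under (11), the bound (10) shows that $T_n$ exceeds them with probability tending to one. ∎

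## 4 Examples

**Setup.** Let $n_1=n_2=m$. Let $f$ be uniform on $[0,1]^d$, and let $g$ be uniform on a subcube $Q$ of volume $\beta\in(0,1)$. Then $\|f-g\|_1=2(1-\beta)$.

Given a periodic set, scale it to density $m/\beta$, intersect it with $Q$, and add or delete $o(m)$ points to obtain exactly $m$. This produces a query with limit $g$. By the degree bound, the adjustment changes either statistic by $o(m)$.

### 4.1 The symmetric statistic

**Proposition 4.1.** *Fix $k\ge1$ and $\beta\in(0,1)$. In every sufficiently large dimension, ASK-NN has power tending to one against every query with limit $g$. In the same dimensions, there is a query with limit $g$ against which Henze's upper-tail test has power tending to zero.*

*Proof.* The first claim follows from Theorems 3.3 and 3.6.

Ball (1992) proved that there are lattice sphere packings of density at least $2(d-1)2^{-d}$. Take one, and let $D$ be its minimum distance. Add cosets, keeping all distances at least $D$, until every location is within $D$ of the set. Use this set in the setup above. After scaling, a ball of radius $D$ inside $Q$ contains on average $v\ge2(d-1)\beta$ reference points, and $v$ does not depend on $m$.

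A query point has another query point among its $k$ nearest neighbors only if fewer than $k$ reference points lie within distance $D$. So the expected number of within-query edges is at most $km\,\mathbb P(\mathrm{Poi}(v)<k)+o(m)$.

Each Voronoi cell is convex and lies within $D$ of its center. For $t\le1$, a fraction at least $t$ of space is therefore within $t^{1/d}D$ of the set. So the nearest neighbor of a reference point in $Q$ is a query point with limiting probability at least $\int_0^1e^{-vt}\,dt$. Hence

$$
\frac{\mathbb ET_n^{\rm full}}{m}\le k-\beta\,\frac{1-e^{-v}}{v}+k\,\mathbb P(\mathrm{Poi}(v)<k)+o(1).
$$

The last probability decays exponentially in $v$, so for large $d$ the upper limit is strictly below $k$. The critical value is $km+o(m)$ and the variance is $O(m)$. The power therefore tends to zero. ∎

### 4.2 The maximum norm

Take $k=1$, measure distance in the maximum norm, and use the cubic grid as the query. The balls around grid points then grow until they tile space exactly, so

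$$
\frac{T_n}{m}\to_P1-\beta\int_0^1e^{-\beta t}\,dt=e^{-\beta}.
$$

This is below the null value $1/2$ whenever $\beta>\log2$. In every dimension, the grid thus hides a drift with $\|f-g\|_1=0.6$. Theorem 3.3 does not extend to general norms.

### 4.3 A fixed dimension

Some loss is unavoidable in every Euclidean dimension. Place $L$ independent uniform points in a cubic period cell and normalize as in Section 3.2. For some $c_d>0$, the balls with expected count $v\le c_dL$ embed in the torus. Each is empty with probability $(1-v/L)^L\le e^{-v-v^2/(2L)}$.

With $\kappa=1$, averaging over the $L$ points gives

$$
\mathbb EW_1\le\int_0^\infty e^{-2v-v^2/(2L)}\,dv+e^{-c_dL}<\tfrac12
$$

for large $L$. Some realization satisfies the same strict inequality, so $\varepsilon_{1,d}>0$.

Use this realization in the setup above. Then $T_n/m\to_P1-\beta+\beta^2\,\mathbb EW_1$, where now $\kappa=\beta$. For $\beta$ close to $1$ this limit is below $1/2$. A separation condition such as (11) is therefore necessary.

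## 5 Conclusion

In high Euclidean dimension, rearranging a query sample can lower ASK-NN only by a vanishing fraction of its i.i.d. value, for every fixed $k$. The symmetric statistic has no such protection, because a sphere packing removes nearly all within-query edges. This gives a reason to prefer the one-sided count that does not appear in the i.i.d. theory.

The results concern power rather than level under dependence. They require the query to be independent of the reference. They also let $n\to\infty$ at fixed $d$, with unoptimized constants, so they give no finite-sample guarantee for short texts.

Two questions remain open. The first is the true order of $\varepsilon_{k,d}$. The second is which non-Poisson limits the distance process can have. Theorem 3.1 excludes obtuse angles between near neighbors, and we do not know whether angles strictly between $0$ and $\pi/2$ can persist.
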